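# Subpopulations and swaps determine the number of errors in multi-view planted matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ independent objects contributes one row to each of $K$ shuffled tables, and the joint law of an object's rows is known. For Gaussian laws, Wang and Hu proved that the threshold for making $o(n)$ matching errors is $J=\log n$, where $J$ is the shared information of one object. We determine how many errors there are. For every fixed $K$ and every law, the least expected number of errors lies between $\Phi(n)/32$ and $\Phi(n\,\mathrm{polylog}\,n)$, up to a superpolynomially small term. Here $\Phi(t)$ is the size, among $t$ objects, of the largest ambiguous subpopulation or system of swaps. Maximum likelihood satisfies an upper bound of the same form. This gives the error exponent for Gaussian laws of any dimension and covariance, and for every fixed coordinate law, away from finitely many jumps. For a weak common signal of strength $b$ between $4/K$ and $4/(K-1)$ the exponent is
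$$1-\frac{K-1}{4K}\Big(\sqrt b-\sqrt{4-(K-1)b}\Big)^2,$$
so at the exact-recovery threshold it drops from $1-1/K$ to zero. We also find the fraction of errors inside the critical window around $J=\log n$.

## 1 Introduction

Suppose that $K$ institutions keep files on the same $n$ people and that the identifiers have been removed. Each file, or *view*, has one row per person, in an unknown order. The $K$ rows of one person are drawn from a known law $P$, independently of everyone else. Whoever links the files will in general mislink some people. We ask for the least expected number of such errors.

Wang and Hu (2026a) found when this number is $o(n)$. For a partition $\mathcal P$ of the views, write $D_{\mathcal P}$ for the divergence of $P$ from the law that makes the blocks independent. The *shared information* is $J=\min_{\mathcal P}D_{\mathcal P}/(|\mathcal P|-1)$ (Chan et al., 2015). Their Theorem 1 states that, for Gaussian $P$, one can achieve $o(n)$ errors if $J\ge(1+\epsilon)\log n$ and cannot if $J\le(1-\epsilon)\log n$. It does not give the order of the error above the threshold, and it does not cover the window around $J=\log n$.

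For two Gaussian views with mutual information $I$, parts of the error curve are known. Kunisky and Niles-Weed (2022, Theorems 1.1 and 1.2) show that maximum likelihood makes $n^{2+o(1)}e^{-I}$ errors in a range where swaps of two rows dominate. With weak correlations, Dai et al. (2023, Theorem 3.2) bound its errors by $n^{1-\beta+o(1)}$ when $I\ge(1+2\sqrt{\beta(1-\beta)})\log n$ and $\beta\le1/2$. Their matching converse is for independent edge weights, not for databases. We know of no matching bounds on the number of errors for $K\ge3$.

We determine the error curve for every $K$ and every law. As an illustration, take three views of a weak common signal, in the model of Wee et al. (2026). Wang and Hu place the almost-exact threshold at $b=4/3$ and the exact threshold at $b=2$, where winning swaps disappear. At $b=1.9$ swaps account for about $n^{0.1}$ errors, but the best estimator makes about $n^{0.855}$. As $b$ increases to $2$, the exponent falls only to $2/3$.

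**Results.** The number of views is fixed, and the law may depend on $n$ in any way.

*Every law* (Section 3).

1. **Two obstructions account for all errors.** One is a subpopulation whose views share too little information for its own size. The other is a system of pairs of objects that can exchange some of their views. Up to a polylogarithmic change of $n$, the optimal error is the size of the larger one, and maximum likelihood attains it (Theorem 1).
2. **The fraction of errors is the lower tail of a pointwise shared information.** This removes the fixed margin from the theorem of Wang and Hu (Proposition 2).

*Explicit exponents* (Sections 4 and 5).

3. **Gaussian laws.** The exponent is the value of a divergence minimization in which $J$ is evaluated at a tilted law (Theorem 3). It has a closed form with weak correlations (Corollaries 4 and 5). For two views with a fixed correlation $r$, the curve has a jump exactly when $r^2<4\sqrt5-8$ (Example 6).
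4. **Fixed coordinate laws.** The exponent has a single-letter formula, with no assumption on the coordinate law (Theorem 8).

**Techniques.** The converses are short symmetry arguments. The one for subpopulations uses the likelihood-ratio marking with which Wang and Hu (2026a, Theorem 9) rule out exact recovery, and shows that a constant fraction of the marked objects is lost.

The upper bound is the main step. We compare the truth with a posterior sample, using the standard fact that both alignments produce i.i.d. tuples. Every possible tuple receives a *level*, chosen by a fixed-point argument. If the two alignments disagree on a large connected set of high-level tuples, we merge objects in order of decreasing level, as in Kruskal's algorithm, and find a very unlikely configuration in one of the two alignments. Small components are reduced to swaps by writing their likelihood sums as products of operators along an acyclic orientation. Mingo and Speicher (2012) use this device for graphs of matrices. A subsampling argument, which borrows the notion of a spread measure (see Frankston et al., 2021), transfers the bound to maximum likelihood.

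**Related work.** *Two databases.* Cullina et al. (2018) introduced the cycle information, whose truncated version appears in our bound for small components. Lower bounds on the number of mismatches that come from swaps are proved, in other two-view models, by Chen et al. (2022) and da Rocha Schwengber and Oliveira (2024).

*Several databases.* Wee et al. (2026) showed that extra views lower the almost-exact threshold. Wang and Hu (2026a) also introduced the rates $R_{\mathcal P}$ that locate the possible jumps below. Wang and Hu (2026b) extend their thresholds to unknown Gaussian laws.

*Independent weights.* Planted matchings with independent edges are studied by Ding et al. (2023) for graphs and by Villani and Yang (2026) for hypergraphs. In the sparse hypergraph model, exact and almost exact recovery are equivalent, so the polynomial regime studied here does not arise.

## 2 Model and notation

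We use the model of Wang and Hu (2026a), with features in standard Borel spaces $\mathcal X_a$. The tuples $X_i=(X_i^1,\dots,X_i^K)$, $i\in[n]$, are i.i.d. with law $P$ on $\mathcal X=\prod_a\mathcal X_a$. The data are $Y^a_{\pi_a(i)}=X_i^a$, where $\pi_1=\mathrm{id}$ and $\Pi=(\pi_2,\dots,\pi_K)$ is uniform and independent of the tuples.

An estimator returns maps $\widehat\pi_a:[n]\to[n]$ and may be randomized. Object $i$ is *matched* if $\widehat\pi_a(i)=\pi_a(i)$ for all $a\ge2$. Let $\mathrm{err}_n$ be the least expected number of unmatched objects. The number of unmatched objects is within a factor $K-1$ of the number of errors in the worst view. Hence almost exact recovery is possible if and only if $\mathrm{err}_n=o(n)$.

If $P$ has a density with respect to a product of $\sigma$-finite measures, $\mathrm{err}^{\rm ML}_n$ denotes the expected number of objects left unmatched by maximum likelihood, with any rule for ties.

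Partitions $\mathcal P$ of $[K]$ have $q=|\mathcal P|\ge2$ blocks, and their number is at most the Bell number $B_K$. A *cut* is a nonempty proper subset $S$ of $[K]$. For a law $Q$ on $\mathcal X$ with marginals $Q_B$, put
$$D_{\mathcal P}(Q)=D\Big(Q\,\Big\|\bigotimes_{B\in\mathcal P}Q_B\Big),\qquad J(Q)=\min_{\mathcal P}\frac{D_{\mathcal P}(Q)}{q-1}.$$
We omit the argument when $Q=P$, and we write $I_*=\min_SI(X^S;X^{S^c})$. Let $L_{\mathcal P}$ be the log-likelihood ratio of $P$ against $\bigotimes_BP_B$, equal to $+\infty$ on the singular part. The total mass of a measure $\nu$ is $|\nu|$. Logarithms are natural.

For Gaussian $P$, taken centered, let $h$ be the operator-norm distance from the identity of the covariance after each view is whitened. We use two facts from Wang and Hu (2026a, Appendix A.1 and Proposition 6).

- **(G1)** If $D_{\mathcal P}=\infty$, then $L_{\mathcal P}=+\infty$ almost surely. Otherwise let $I+\Delta$ be the covariance after each block of $\mathcal P$ is whitened, and let $\lambda_j$ be the eigenvalues of $\Delta$. Under $P$ we have $L_{\mathcal P}=D_{\mathcal P}+\frac12\sum_j\lambda_j(Z_j^2-1)$ with independent standard normals $Z_j$, and $\operatorname{Var}L_{\mathcal P}\le2K^2D_{\mathcal P}$.
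- **(G2)** If $h\to0$, then $D_{\mathcal P}=(1+o(1))\sum I(X^a;X^{a'})$, where the sum is over the pairs of views that $\mathcal P$ separates.

## 3 The number of errors

Among $t$ objects, a subpopulation is described by a measure $\nu\le tP$, and its expected size is $|\nu|$. Call such a $\nu$ *ambiguous* if, for some partition $\mathcal P$ and some probability measure $V=\bigotimes_{B\in\mathcal P}V_B$,
$$\nu\le\big(|\nu|/12\big)^{q}\,V .$$
Up to a constant, this says that the law $\nu/|\nu|$ has likelihood ratio at most $|\nu|^{q-1}$ against a block product. The subpopulation is then below the threshold of Wang and Hu at its own size. Let $U(t)$ be the supremum of the masses of ambiguous measures.

A measure $\sigma$ on pairs $(x,y)\in\mathcal X^2$ is *$S$-symmetric* if it is invariant under exchanging $x^S$ with $y^S$, and also under exchanging $x^{S^c}$ with $y^{S^c}$. It is a *swap measure* if it is $S$-symmetric for some cut and
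$$\sigma\le t^2\,P\otimes P,\qquad \sigma_1\le tP,$$
where $\sigma_1$ is its first marginal. The second condition prevents a few objects from being counted in many pairs. Let $T(t)$ be the supremum of the masses of swap measures, and put
$$\Phi(t)=\max\{U(t),T(t)\}.$$
Multiplying an admissible measure by $\lambda\ge1$ shows that
$$U(\lambda t)\ge\lambda U(t),\qquad T(\lambda t)\ge\lambda T(t).\tag{1}$$

**Theorem 1 (Number of errors).** *Fix $K\ge2$ and $A\ge1$. There is an $n_0=n_0(K,A)$ such that the following hold for every law $P$.*

*(a) For $n\ge2$, $\ \mathrm{err}_n\ge\Phi(n)/32\ge\Phi(n/32)$.*

*(b) For $n\ge n_0$, $\ \mathrm{err}_n\le\Phi(n\log^{9K+12}n)+n^{-A}$.*

*(c) For $n\ge n_0$, if $P$ has a density, $\ \mathrm{err}^{\rm ML}_n\le\Phi(n\log^{9K+14}n)+n^{-A}$.*

**Proof idea: achievability.** Join a true tuple to a tuple of a posterior sample whenever they share a row. The errors lie in the nontrivial components of this graph.

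The level $\tau(x)$ of a tuple has two properties, up to polylogarithmic factors. Above the target number of errors, at most $z$ objects have level below $z$. A false tuple assembled from $q$ independent groups of objects reaches level $z$ with probability at most $z^{-(q-1)}$.

In a connected set of high-level tuples, each true tuple therefore costs a factor $\tau$, and each merge through a sampled tuple gains a factor $\tau$. Hall's condition provides enough merges. When the same count is made with the two alignments exchanged, the costs and gains cancel, and the polylogarithmic slack makes sets of size $\log n$ very unlikely. So every error is close to a low-level tuple or lies in a small component. Small components contribute no more than swaps do (Appendix A).

**Linear errors.** When $\mathrm{err}_n$ is of order $n$, the leading constant can be found too. Define the *pointwise shared information* by $\jmath(x)=\min_{\mathcal P}L_{\mathcal P}(x)/(q-1)$.

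**Proposition 2 (Critical window).** *For every law, every $n\ge2$ and every $\omega\ge0$,*
$$P(\jmath\le\log n-\omega)-B_K\big(6e^{-\omega/2}+1/n\big)\ \le\ \frac{\mathrm{err}_n}{n}\ \le\ P(\jmath\le\log n+\omega)+B_Ke^{-\omega}.$$

The upper bound comes from the partition tests of Wang and Hu, and the lower bound is proved in Appendix B. For Gaussian laws, (G1) and Chebyshev's inequality now give $\mathrm{err}_n/n\to0$ if $(J-\log n)/\sqrt{\log n}\to+\infty$, and $\mathrm{err}_n/n\to1$ if this ratio tends to $-\infty$.

## 4 Gaussian laws

About $ne^{-D(Q\|P)}$ objects look like draws from $Q$. They cannot be matched if $J(Q)$ is below the logarithm of their number. This suggests defining, for any law $P$,
$$E(s)=\inf\big\{D(Q\|P):\ D(Q\|P)+J(Q)\le s\big\},\tag{2}$$
with $\inf\varnothing=\infty$. Taking $Q=P$ gives $E(s)=0$ for $s\ge J$. The function $E$ can jump only at the rates
$$R_{\mathcal P}=\inf_Q\Big\{D(Q\|P)+\frac{D_{\mathcal P}(Q)}{q-1}\Big\}.$$

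**Theorem 3 (Gaussian error exponent).** *Let $P$ be any Gaussian law. The infimum in (2) may be restricted to centered Gaussian $Q$. Put $\mathcal E(s)=\min\{E(s),(I_*-s)_+\}$ and $u=\log^{3/4}n$. For $A\ge1$ and $n\ge n_0(K,A)$,*
$$n\,e^{-\mathcal E(\log n-5u)-3u}-n^{-A}\ \le\ \mathrm{err}_n\ \le\ n\,e^{-\mathcal E(\log n+u)+u}+n^{-A}.$$
*In particular, if $I_*=O(\log n)$ and every $R_{\mathcal P}/\log n$ stays bounded away from $1$, then*
$$\mathrm{err}_n=n\,e^{-\mathcal E(\log n)+O(u)} .$$
*If the covariance is nonsingular, the same statements hold for $\mathrm{err}_n^{\rm ML}$.*

**Weak correlations.** Define
$$\beta_q(x)=\begin{cases}0,&x\le q-1,\\[2pt] q^{-2}\big(\sqrt x-\sqrt{(q-1)(q-x)}\big)^2,&q-1<x\le q,\\[2pt] \infty,&x>q.\end{cases}$$
We say that *the error exponent is $\gamma$* if $\mathrm{err}_n$ and $\mathrm{err}_n^{\rm ML}$ are both $n^{\gamma+o(1)}$.

**Corollary 4 (One arc for each partition).** *Let $P$ be Gaussian with $h\to0$. Suppose that $D_{\mathcal P}/\log n\to x_{\mathcal P}<\infty$ and $x_{\mathcal P}\ne|\mathcal P|$ for every partition, and put $x_*=\lim I_*/\log n$. The error exponent is $1-\min_{\mathcal P}\beta_{|\mathcal P|}(x_{\mathcal P})$ if $x_*<2$, and $2-x_*$ if $x_*>2$.*

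For $K=2$ this shows that the elliptic bound of Dai et al. (2023) is optimal for databases.

**A common signal.** Let the coordinates be independent. In coordinate $j$, let the views have unit variances and a common correlation $\rho_j\ge0$. Assume that $\max_j\rho_j\to0$ and $\sum_j\rho_j^2/\log n\to b<\infty$. This includes the model of Wee et al. (2026).

**Corollary 5 (The curve between $4/K$ and $4/(K-1)$).** *In this model the error exponent is*
$$\gamma(b)=\begin{cases}1,&b\le\frac4K,\\[2pt] 1-\frac{K-1}{4K}\big(\sqrt b-\sqrt{4-(K-1)b}\big)^2,&\frac4K<b<\frac4{K-1},\\[2pt] 2-\frac{(K-1)b}2,&b>\frac4{K-1}.\end{cases}$$
*If $J=\log n+y\sqrt{\log n}$ with $y$ fixed, then $\mathrm{err}_n/n\to\Pr\big(Z>y\sqrt{(K-1)/2}\big)$, where $Z$ is standard normal.*

With strong correlations the jump can disappear. Dai et al. (2023, Section 4) ask what makes the number of errors discontinuous. The next example answers this for the model of Kunisky and Niles-Weed.

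**Example 6 (Two views in logarithmic dimension).** Take $K=2$ and $d\sim c\log n$ independent coordinates with a fixed correlation $r\in(0,1)$. Put
$$w=\sqrt{1-r^2},\quad I=-\log w,\quad R=\log\frac{1+w}{2w},\quad \delta(y)=\log\frac{1-ry}{w\sqrt{1-y^2}} .$$
The error exponent is $1$ for $c\le1/I$. It is $2-cI$ for $c>1/R$, which contains the range in which Kunisky and Niles-Weed analyze maximum likelihood. For $1/I<c<1/R$ it is
$$\max\{1-c\,\delta(y),\ 2-cI\},$$
where $y\in(r/(1+w),r)$ solves $\delta(y)-\frac12\log(1-y^2)=1/c$. As $c\uparrow1/R$ the first term tends to $1/2$. The curve jumps at $c=1/R$ if and only if $r^2<4\sqrt5-8$.

**Remark 7 (The end of the curve).** By Theorem 3, the expected error tends to zero once $I_*/2$ and all the $R_{\mathcal P}$ exceed $(1+\epsilon)\log n$. For a Gaussian coordinate law, the two-block rates are at least $I_*/2$ (Wang and Hu, 2026a, Theorem 9). So the curve ends where their Conjecture 11 predicts.

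## 5 Other observation laws

Outside the Gaussian family the constraint $\sigma_1\le tP$ has to be kept in the swap term. Put
$$E^{\rm sw}(s)=\inf_{\widetilde Q}\ \max\big\{D(\widetilde Q\|P\otimes P)-s,\ D(\widetilde Q_1\|P)\big\},$$
where $\widetilde Q$ ranges over the laws on $\mathcal X^2$ that are $S$-symmetric for some cut.

**Theorem 8 (Fixed coordinate law).** *Let $P=p^{\otimes d}$, where $p$ is any fixed law and $d/\log n\to c\in(0,\infty)$. Define $E$, $E^{\rm sw}$ and $R_{\mathcal P}$ with $p$ in place of $P$. If $cR_{\mathcal P}\ne1$ for every partition, then*
$$\frac{\log\mathrm{err}_n}{\log n}\ \to\ 1-c\,\min\{E(1/c),\,E^{\rm sw}(1/c)\}\in[-\infty,1].$$
*If $p$ has a density, $\mathrm{err}^{\rm ML}_n$ satisfies the same limit.*

Both $E$ and $E^{\rm sw}$ are minima of finitely many convex programs, one for each partition or cut (Appendix C.1).

## 6 Discussion

**Thresholds.** We have not optimized the power of $\log n$ in Theorem 1, and we do not know whether a constant factor would do. The number of errors exactly at a jump is therefore not determined. Inside the critical window, Proposition 2 counts whole tuples and does not give the best overlap for a single pair of views.

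**Computation.** For two views, maximum likelihood is an assignment problem, so the optimal exponent is attained in polynomial time once the likelihoods are computed. For $K\ge3$ our proof gives no efficient decoder.

**Other models.** The law is known and $K$ is fixed throughout. It would be interesting to know whether the universal estimators of Wang and Hu (2026b) can be made to reach the same exponents.

## Appendix A. Proof of Theorem 1

### A.1 Converse

**Lemma 9.** *Let $\nu\le nP$ and $\nu\le z^qV$, where $V$ is a product law over the blocks of $\mathcal P$. Mark each object $i$ independently with probability $\frac{d\nu}{d(nP)}(X_i)$. For every estimator, the expected number of objects that are marked and matched is at most $6z+1$.*

*Proof.* Fix a set $\mathcal I$ of $k$ objects. On the event that all of them are marked, their tuples have the sub-probability law $(\nu/n)^{\otimes k}\le(z^q/n)^kV^{\otimes k}$.

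Suppose that these $k$ tuples are drawn from $V$ instead. For each block $B$ not containing view $1$, choose a permutation $\rho_B$ of $\mathcal I$. Replace $X_i^B$ by $X^B_{\rho_B(i)}$, and replace $\pi_a$ by $\pi_a\circ\rho_B$ for $a\in B$. This preserves the joint law and leaves the data unchanged. The $k!^{q-1}$ choices give alignments that are distinct on $\mathcal I$. So under $V$, all of $\mathcal I$ is matched with probability at most $k!^{-(q-1)}$.

Hence at least $k$ objects are marked and matched with probability at most
$$\binom nk\Big(\frac{z^q}n\Big)^kk!^{-(q-1)}\le\Big(\frac{z^k}{k!}\Big)^q\le\Big(\frac{ez}k\Big)^{qk}.$$
For $k>6z$ this is at most $4^{-k}$. Summing over $k$ proves the lemma. ∎

Let $\nu$ be ambiguous for $t=n$, with mass $N>0$. Then $N\le(N/12)^q$, so $N\ge12$. The expected number of marked objects is $N$. Lemma 9 with $z=N/12$ gives $\mathrm{err}_n\ge N/2-1\ge N/3$.

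Now let $\sigma$ be a swap measure for $t=n$, across a cut $S$ that we may take to contain view $1$. Put $\alpha=\frac14\,d\sigma/d(n^2P\otimes P)$. Then $\alpha\le1/4$, and $\int\alpha(x,y)P(dy)\le1/(4n)$ for $P$-almost every $x$.

Fix $i$. For $j\ne i$ let $X_{ij}=(X_i^S,X_j^{S^c})$ and
$$\xi_j=\alpha(X_i,X_j)\prod_{k\ne i,j}\big(1-\alpha(X_i,X_k)\big)\big(1-\alpha(X_{ij},X_k)\big).$$
If each $k\ne i$ is flagged independently with probability $\alpha(X_i,X_k)$, then $\xi_j$ is at most the probability that only $j$ is flagged. Therefore $\sum_j\xi_j\le1$.

Consider the involution that exchanges the $S^c$-parts of $X_i$ and $X_j$, and exchanges $\pi_a(i)$ with $\pi_a(j)$ for $a\notin S$. It fixes the data and changes the true partners of $i$. It also preserves the joint law weighted by $\xi_j$, because $\sigma$ is $S$-symmetric and the product is symmetric in $X_i$ and $X_{ij}$. So
$$\mathbb E\big[\xi_j\mathbf 1\{i\text{ unmatched}\}\big]\ge\tfrac12\mathbb E\xi_j\ge\frac{|\sigma|}{8n^2}\Big(1-\frac1{2n}\Big)^{n-2}\ge\frac{|\sigma|}{16n^2}.$$
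Summing over $j$ and $i$ gives $\mathrm{err}_n\ge|\sigma|/32$. With (1), this proves part (a).

### A.2 Reduction to finite alphabets

Every standard Borel space is Borel isomorphic to a closed subset of $\{0,1\}^{\mathbb N}$, so assume that each $\mathcal X_a$ is such a set. Replace every feature by a fixed representative of its prefix of length $k$, and let $P^{(k)}$ be the resulting law. An estimator can make this replacement itself, so $\mathrm{err}_n(P)\le\mathrm{err}_n(P^{(k)})$.

We claim that $\limsup_k\Phi_{P^{(k)}}(t)\le\Phi_P(t)$. Take ambiguous measures $\nu_k$ for $P^{(k)}$, with references $V_k$. By compactness, any subsequence has a further subsequence along which the partition is constant and $\nu_k$ and the factors of $V_k$ converge weakly. Cylinder sets are open and closed. Hence the masses converge and the defining inequalities pass to the limit on cylinder sets, and so on all Borel sets. The same argument applies to swap measures.

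It therefore suffices to prove part (b) for finite alphabets, with $n_0$ independent of their sizes. Until the end of Appendix A.6, $p$ is the mass function of $P$, and $n$ is large in terms of $K$ and $A$ only. Put
$$m_0=\lceil\log n\rceil,\quad \ell=\lfloor\log^3n\rfloor,\quad t=n\ell^{3K+4},\quad N_0=\max\{U(t),n^{-A}\},\quad z_s=\ell^{-3K-2-s}.$$

### A.3 Levels

Let $V=(V_B)$ be a family of sub-probability vectors, one on $\prod_{a\in B}\mathcal X_a$ for each nonempty proper $B\subset[K]$. Write $V_{\mathcal P}(x)=\prod_{B\in\mathcal P}V_B(x^B)$. For $p(x)>0$ define the *level*
$$\tau(x)=\max\Big\{N_0,\ \min\Big\{t,\ \min_{\mathcal P}\big(tp(x)/V_{\mathcal P}(x)\big)^{1/q}\Big\}\Big\},$$
with $1/0=\infty$. For $p(x)=0$ put $\tau(x)=N_0$. Then $N_0\le\tau\le t$, and $\tau$ depends continuously on $V$. Let $\bar\tau=\tau-N_0$. By construction,
$$\bar\tau(x)>0\quad\Longrightarrow\quad\tau(x)^qV_{\mathcal P}(x)\le tp(x)\ \text{ for every }\mathcal P.\tag{3}$$

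For every $V$ and every $z\ge N_0$,
$$tP(\tau<z)\le12B_Kz.\tag{4}$$
This is trivial if $z>t$. Otherwise $\{\tau<z,\ p>0\}$ is covered by the sets $\{tp\le z^qV_{\mathcal P}\}$. If the restriction of $tP$ to one of these sets had mass above $12z$, it would be an ambiguous measure of mass above $U(t)$, which is impossible.

The interval $[N_0,t]$ consists of $O(\log n)$ dyadic ranges. Summing (4) over them, and then using (3), gives
$$\sum_x\frac{tp(x)}{\tau(x)}\le\ell,\qquad\sum_x\bar\tau(x)^{q-1}V_{\mathcal P}(x)\le\ell\quad\text{for every }\mathcal P.\tag{5}$$

We next give a weight to each finite family $x_{\mathcal I}=(x_i)_{i\in\mathcal I}$ of tuples. A single tuple has weight $W(x_i)=1/\tau(x_i)$. For $|\mathcal I|\ge2$ let
$$W(x_{\mathcal I})=\sum_{\mathcal P}\ \sum_{(\mathcal I_B)}\ \sum_{(i_a)}\bar\tau\big(x^1_{i_1},\dots,x^K_{i_K}\big)^{q-1}\prod_{B\in\mathcal P}W(x_{\mathcal I_B}).\tag{6}$$
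The second sum is over the divisions of $\mathcal I$ into nonempty sets $\mathcal I_B$ indexed by the blocks of $\mathcal P$. The third is over the choices of $i_a\in\mathcal I_B$ for every $B$ and every $a\in B$. Each term thus merges $q$ groups of objects through one false tuple.

Put
$$Z_s=\frac{n^s}{s!}\,\mathbb EW(X_{[s]}),\qquad \mu_{s,B}(y)=\frac{n^s}{s!}\,\mathbb E\Big[W(X_{[s]})\,\#\big\{(i_a)\in[s]^B:(X^a_{i_a})_{a\in B}=y\big\}\Big].$$
Then $|\mu_{s,B}|=s^{|B|}Z_s$. There are $s!/\prod_Bs_B!$ divisions with sizes $(s_B)$, and disjoint groups of objects are independent. So for $s\ge2$,
$$Z_s=\sum_{\mathcal P}\ \sum_{s_B\ge1,\ \sum_Bs_B=s}\ \sum_x\bar\tau(x)^{q-1}\prod_{B\in\mathcal P}\mu_{s_B,B}(x^B).\tag{7}$$

**Lemma 10.** *The family $V$ can be chosen so that $Z_s\le z_s$ and $\mu_{s,B}\le\ell^{|B|+1}z_sV_B$ for all $s\le\ell$ and all $B$.*

*Proof.* The families $V$ form a compact convex subset of a finite-dimensional space. The map that sends $V$ to the family
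$$\frac1\ell\sum_{s=1}^{\ell}\frac{\mu_{s,B}}{\max\{|\mu_{s,B}|,\ \ell^{|B|}z_s\}}$$
is continuous and takes this set into itself. Let $V$ be a fixed point, which exists by Brouwer's theorem.

If $Z_s\le z_s$, the maximum equals $\ell^{|B|}z_s$, and the bound on $\mu_{s,B}$ follows. We prove $Z_s\le z_s$ by induction. By (5), $Z_1\le\ell n/t=z_1$.

For $2\le s\le\ell$ there are at most $B_K\ell^K\le\ell^{K+1}$ choices of $\mathcal P$ and $(s_B)$ in (7). By the induction hypothesis and (5), each contributes at most $\ell^{K+q+1}\prod_Bz_{s_B}$. Since $2\le q\le K$,
$$Z_s\le\ell^{3K+2}\,\ell^{-2(3K+2)-s}=z_s.\qquad∎$$

Fix this $V$. Call a tuple *high* if $\tau\ge2N_0$, and *low* otherwise. High tuples have $\bar\tau\ge\tau/2$.

### A.4 Connected sets of high tuples are small

Given $Y$, draw $\Pi'$ from the posterior, and let $X_i'=(Y^a_{\pi'_a(i)})_a$. The pair $(Y,\Pi')$ has the law of $(Y,\Pi)$, so the $X_i'$ are also i.i.d. with law $P$.

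Let $G$ be the bipartite multigraph whose vertices are the $n$ true tuples and the $n$ sampled tuples. Each row of each view is an edge, which joins the two tuples that contain it. The graph is $K$-regular. An object is matched by $\Pi'$ exactly when its true tuple lies in a component with two vertices.

**Lemma 11.** *With probability at least $1-n^{-A-2}$, the graph $G$ has no connected set of $m_0$ high vertices.*

*Proof.* Suppose that there is such a set.

*Choosing a set with a low boundary.* Let $k\ge1$ be the largest integer for which some connected set $C_0$ of $m_0$ vertices has $\tau\ge t_0:=2^kN_0$ throughout. The components of the subgraph induced by $\{\tau\ge2t_0\}$ then have fewer than $m_0$ vertices. Add to $C_0$ all those components that contain a neighbor of a vertex of $C_0$, and call the result $C$.

The set $C$ is connected, and $m_0\le|C|\le m_0+Km_0^2$. Write $y=\log(\tau/t_0)$. Then $y\ge0$ on $C$, and $y<\log2$ on every vertex outside $C$ that is adjacent to $C$.

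Let $C_1$ and $C_2$ be the sets of true and of sampled vertices in $C$. Let $\mathcal I_1$ be the set of neighbors of $C_2$, and $\mathcal I_2$ the set of neighbors of $C_1$. Connectedness gives $C_1\subseteq\mathcal I_1$ and $C_2\subseteq\mathcal I_2$. Regularity gives $|\mathcal I_1|\ge|C_2|$ and $|\mathcal I_2|\ge|C_1|$. So both $|\mathcal I_1|$ and $|\mathcal I_2|$ lie between $m_0/2$ and $K|C|\le\ell$.

*Merging.* List $C_2$ as $w_1,\dots,w_m$ in order of nonincreasing level. Start with $\mathcal I_1$ divided into singletons. At step $j$, merge all groups that contain a neighbor of $w_j$, and let their number be $r_j+1$.

If $r_j\ge1$, these groups divide the views of $w_j$ into $r_j+1$ blocks, so the merge is one of the terms in (6). Since $C$ is connected, one group remains at the end. Hence
$$W(X_{\mathcal I_1})\ge\prod_{v\in\mathcal I_1}\tau(v)^{-1}\prod_{j}\big(\tau(w_j)/2\big)^{r_j},\qquad\sum_jr_j=|\mathcal I_1|-1.$$

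We claim that $r_1+\dots+r_j\ge j-1$. Consider the graph formed by all edges at $w_1,\dots,w_j$. Each of its components contributes its number of true vertices, minus one, to $r_1+\dots+r_j$. By regularity, a component has at least as many true vertices as sampled ones, and equality holds only if it is a whole component of $G$. All the $w_i$ lie in one component of $G$, so equality holds at most once. This proves the claim.

The numbers $y(w_j)$ are nonnegative and nonincreasing, so summation by parts gives $\sum_jr_jy(w_j)\ge\sum_{j\ge2}y(w_j)$. Using $t_0e^{y(w_1)}\le t$, we obtain
$$\log W(X_{\mathcal I_1})\ge-\log t-|\mathcal I_1|\log2+\sum_{C_2}y-\sum_{\mathcal I_1}y .$$

*Cancellation.* The same bound holds for $W(X'_{\mathcal I_2})$ with the indices $1$ and $2$ exchanged. When the two bounds are added, the values of $y$ on $C$ cancel. The remaining vertices are outside $C$ and adjacent to it, so they have $y<\log2$. Therefore
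$$4^{|\mathcal I_1|}W(X_{\mathcal I_1})\cdot4^{|\mathcal I_2|}W(X'_{\mathcal I_2})\ge t^{-2}.$$

So one of the two alignments has a set of $s$ tuples, with $m_0/2\le s\le\ell$, whose weight is at least $4^{-s}/t$. By Markov's inequality and Lemma 10, this has probability at most
$$2t\sum_{m_0/2\le s\le\ell}4^sZ_s\le4t\,(4/\ell)^{m_0/2}\le n^{-A-2}.\qquad∎$$

### A.5 Small components

Let $f=\sqrt{np}$ on high tuples and $f=0$ on low ones. For a cut $S$, regard $f$ as a matrix with rows $x^S$ and columns $x^{S^c}$. Write $\|f\|_{S,\rm op}$ for its operator norm, and $\|f\|_{S,4}^4=\operatorname{tr}[(ff^\top)^2]$ for the fourth power of its Schatten $4$-norm.

**Lemma 12.** *For every cut, $\|f\|_{S,\rm op}\le\ell^{-K}$ and $\|f\|_{S,4}^4\le32\ell^4\,T(n)+8n^{-A-1}$.*

*Proof.* Let $g=np/\tau$. Its marginals are $g_S=\mu_{1,S}$ and $g_{S^c}=\mu_{1,S^c}$. By the Cauchy–Schwarz inequality, the matrix $\Gamma=g/\sqrt{g_Sg_{S^c}}$, with $0/0=0$, has operator norm at most one.

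On high tuples put $\eta=np/(g_Sg_{S^c})$, so that $f=\tau\eta^{-1/2}\Gamma$ there. Lemma 10 and (3) give
$$\eta\ge\frac{np}{\ell^{K+2}z_1^2V_SV_{S^c}}\ge\frac{n\,\tau^2}{t\,\ell^{K+2}z_1^2}=\ell^{2K}\tau^2 .$$
Thus $0\le f\le\ell^{-K}\Gamma$ entrywise, which proves the first claim.

Let $f_\infty$ be the restriction of $f$ to $\{\eta>t^2n^{A+2}\}$. Its squared operator norm is at most $n^{-A-2}$ and its squared Frobenius norm is at most $n$. Hence $\|f_\infty\|_{S,4}^4\le n^{-A-1}$.

Since $\eta\ge n^{-2A}$, the rest of $f$ splits into at most $\ell$ restrictions $\phi$, on each of which $\eta$ varies by a factor of at most two. By the triangle inequality for the Schatten norm, it suffices to show that $\|\phi\|_{S,4}^4\le4T(n)$ for each of them.

For a pair $(x,y)$ let $x'=(x^S,y^{S^c})$ and $y'=(y^S,x^{S^c})$, and put
$$\sigma(x,y)=\tfrac12\,\phi(x)\phi(y)\phi(x')\phi(y').$$
This measure is $S$-symmetric and has mass $\frac12\|\phi\|_{S,4}^4$. On its support,
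$$\frac{p(x')p(y')}{p(x)p(y)}=\frac{\eta(x')\eta(y')}{\eta(x)\eta(y)}\le4,$$
so $\sigma\le n^2P\otimes P$.

Its marginal is $\sigma_1(x)=\frac12\phi(x)\,(\phi\phi^\top\phi)(x)$. The set $\Omega=\{\sigma_1>np\}$ therefore satisfies
$$\sigma_1(\Omega)\le\sum_{x\in\Omega}\frac{\sigma_1(x)^2}{np(x)}\le\tfrac14\|\phi\phi^\top\phi\|_F^2\le\tfrac14\ell^{-2K}\|\phi\|^4_{S,4}.$$
Delete the pairs for which one of $x,y,x',y'$ lies in $\Omega$. This keeps the symmetry and removes mass at most $4\sigma_1(\Omega)$. What remains is a swap measure for $n$ objects, with mass at least $\frac14\|\phi\|_{S,4}^4$. ∎

A *pattern* on a set $\mathcal I$ of objects is a list $\kappa=(\kappa_1,\dots,\kappa_K)$ of permutations of $\mathcal I$ with $\kappa_1=\mathrm{id}$. It produces the tuples $(\kappa x)_i=(x^a_{\kappa_a(i)})_a$. It is *connected* if the bipartite multigraph between the tuples $x_i$ and $(\kappa x)_i$ is connected.

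**Lemma 13.** *For a connected pattern on $m\ge2$ objects,*
$$\sum_{x_1,\dots,x_m}\ \prod_{i=1}^mf(x_i)f((\kappa x)_i)\le\ell^{-2K(m-2)}\max_S\|f\|_{S,4}^4 .$$

*Proof.* The sum has one variable for each edge of the multigraph and one factor $f$ for each vertex.

The multigraph has no cut vertex. Indeed, delete a vertex $v$ and take a remaining component. By regularity, the number of edges from $v$ to that component is $K$ times the difference between the sizes of its two sides. This number is positive, so it equals $K$, and there is no other component.

A theorem of Lempel, Even and Cederbaum (see Even and Tarjan, 1976) states that the vertices of a $2$-connected graph can be ordered so that every vertex except the first and the last has both an earlier and a later neighbor. Let $v_1,\dots,v_{2m}$ be such an order. Then $v_1,v_2$ are adjacent, and so are $v_{2m-1},v_{2m}$.

Let $F_j$ be the product of the factors at $v_1,\dots,v_j$, summed over the edges among these vertices. It is a function of the edges that leave them. The vertices $v_1,v_2$ share a nonempty proper set $S$ of views, so $\|F_2\|_2=\|f^\top f\|_F=\|f\|_{S,4}^2$.

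For $3\le j\le2m-2$, the backward and forward edges of $v_j$ form a cut. So $F_j$ is obtained from $F_{j-1}$ by applying the matrix $f$ across that cut, tensored with an identity. Lemma 12 gives $\|F_j\|_2\le\ell^{-K}\|F_{j-1}\|_2$.

The last two vertices give a function of norm at most $\max_S\|f\|^2_{S,4}$, as the first two did. The whole sum is its inner product with $F_{2m-2}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### A.6 Achievability

For a pattern let $w(\kappa)=\prod_ip((\kappa X)_i)/p(X_i)$. Given the tuples and $\Pi$, the pattern $(\pi_a^{-1}\circ\pi'_a)_a$ on $[n]$ has probabilities proportional to $w$.

Fix a connected pattern $\kappa$ on a set $\mathcal I$ of $m$ objects. Among the patterns on $[n]$ that agree with $\kappa$ on $\mathcal I$, resetting $\mathcal I$ to the identity is injective and removes the factor $w(\kappa)$. So $\kappa$ occurs with conditional probability at most $\min\{1,w(\kappa)\}\le\sqrt{w(\kappa)}$. Taking expectations, it occurs with all $2m$ vertices high with probability at most $n^{-m}$ times the sum in Lemma 13.

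Consider the components of $G$ that have only high vertices, and between $2$ and $m_0$ objects. The expected number of objects in them is at most
$$\max_S\|f\|^4_{S,4}\sum_{m=2}^{m_0}m\binom nm\frac{m!^{K-1}}{n^m}\,\ell^{-2K(m-2)}\le2^K\max_S\|f\|_{S,4}^4,$$
because $m\binom nm\le n^m$ and $m!\le2m_0^{m-2}$.

On the event of Lemma 11, every other unmatched object either is low, or lies in a component of the high subgraph that is adjacent to a low vertex. Such a component has fewer than $m_0$ vertices. So there are at most $1+Km_0$ of these objects for each low vertex. By (4), the expected number of low vertices is at most $48B_KN_0\,n/t$.

By (1), $T(n)\le T(t)\,n/t$. Since $n/t=\ell^{-3K-4}$,
$$\mathrm{err}_n\le48B_K(1+Km_0)N_0\frac nt+2^K\Big(32\ell^4\,T(t)\frac nt+8n^{-A-1}\Big)+n^{-A-1}\le\frac{N_0+T(t)+n^{-A}}2 .$$
This is at most $\Phi(t)+n^{-A}$, and $t\le n\log^{9K+12}n$. Part (b) follows.

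### A.7 Maximum likelihood

Let $p$ be a density, take $2n$ objects, and define $w$ as in Appendix A.6. The posterior probability of the truth is $1/\sum_\kappa w(\kappa)$. So in the model with $2n$ objects, $H(\Pi\mid Y)=\mathbb E\log\sum_\kappa w(\kappa)$.

Choose a uniform set $\mathcal I$ of $n$ objects, independently of the tuples. Shuffle their rows afresh and run maximum likelihood on them alone. The output is a pattern $\widehat\kappa$ that moves only objects of $\mathcal I$ and has $w(\widehat\kappa)\ge1$. Write $|\kappa|$ for the number of objects that $\kappa$ moves. Then $\mathbb E|\widehat\kappa|=\mathrm{err}_n^{\rm ML}$.

A fixed set of $k$ objects lies in $\mathcal I$ with probability at most $2^{-k}$. So, given the tuples, $\widehat\kappa=\kappa$ has probability at most $2^{-|\kappa|}$, and
$$\mathbb E\big[2^{|\widehat\kappa|}\mid X\big]\le\#\{\kappa:w(\kappa)\ge1\}\le\sum_\kappa w(\kappa).$$
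Jensen's inequality gives $\mathrm{err}_n^{\rm ML}\log2\le H(\Pi\mid Y)$.

Put $\varepsilon=\mathrm{err}_{2n}$. Apply Fano's inequality to the partners of each object, and use the concavity of the binary entropy. This gives
$$H(\Pi\mid Y)\le\varepsilon\log\frac{e\,(2n)^K}{\varepsilon}\le C_{K,A}\,(\varepsilon+n^{-A-1})\log n .$$
Bound $\varepsilon$ by part (b) with $A+1$ in place of $A$, and move the factor $O(\log n)$ inside $\Phi$ using (1). This proves part (c). ∎

## Appendix B. Proof of Proposition 2

Let $\nu$ be the restriction of $nP$ to $\{L_{\mathcal P}\le(q-1)(\log n-\omega)\}$. Since $q-1\ge q/2$, we have $\nu\le(ne^{-\omega/2})^q\bigotimes_BP_B$. By Lemma 9, at most $6ne^{-\omega/2}+1$ objects in this set are matched in expectation. Summing over partitions gives the lower bound.

For the upper bound, assign to each row of view $1$ any candidate tuple containing it that has $\jmath>\log n+\omega$, if there is one. For each $\mathcal P$, at most $n^{q-1}$ candidates for this row take the blocks of $\mathcal P$ from distinct objects. Each has law $\bigotimes_BP_B$, and so qualifies with probability at most $(ne^\omega)^{-(q-1)}$. The row is matched unless its true tuple fails or one of these candidates qualifies. ∎

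## Appendix C. Proofs of Theorems 3 and 8

### C.1 Divergence bounds

Write $F_{\mathcal P}(Q)=D(Q\|P)+D_{\mathcal P}(Q)/(q-1)$ and $E_{\mathcal P}(s)=\inf\{D(Q\|P):F_{\mathcal P}(Q)\le s\}$, so that $E=\min_{\mathcal P}E_{\mathcal P}$.

**Lemma 14.** *The following hold for every law $P$.*

*(a) $U(t)\le te^{-E(\log t)}$ and $T(t)\le te^{-E^{\rm sw}(\log t)}$.*

*(b) $F_{\mathcal P}$ is convex. The function $E_{\mathcal P}$ is convex and nonincreasing, is infinite for $s<R_{\mathcal P}$, and lies in $[0,s]$ for $s>R_{\mathcal P}$.*

*(c) For $P=p^{\otimes d}$, the values of $E_{\mathcal P}$ and $E^{\rm sw}$ at $ds$ are $d$ times their values for $p$ at $s$.*

*Proof.* (a) Let $\nu$ be ambiguous with mass $N>0$, and let $Q=\nu/N$. Then $D(Q\|P)\le\log(t/N)$ and $D_{\mathcal P}(Q)\le D(Q\|V)\le(q-1)\log N$. Hence $E(\log t)\le\log(t/N)$. For a swap measure of mass $N$, the law $\widetilde Q=\sigma/N$ has $D(\widetilde Q\|P\otimes P)\le\log(t^2/N)$ and $D(\widetilde Q_1\|P)\le\log(t/N)$.

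(b) Let $D(Q\|P)<\infty$. The negative part of $L_{\mathcal P}$ is $Q$-integrable, because $\mathbb E_Pe^{-L_{\mathcal P}}\le1$. Expanding $D(Q\|\bigotimes_BP_B)$ in two ways gives
$$(q-1)F_{\mathcal P}(Q)=\mathbb E_QL_{\mathcal P}+\sum_{B\in\mathcal P}\big[D(Q\|P)-D(Q_B\|P_B)\big].\tag{8}$$
Each bracket is the divergence of $Q$ from $Q_B\otimes P(\cdot\mid x^B)$. The second law is linear in $Q$, so the bracket is convex. The statements on $E_{\mathcal P}$ follow, using $D(Q\|P)\le F_{\mathcal P}(Q)$.

(c) Product laws give one inequality. For the other, replace $Q$ by the average of its $d$ coordinate marginals. A divergence from a product law is at least the sum of the coordinate divergences. The same holds for each bracket in (8), which is a conditional divergence from a product kernel. Also $L_{\mathcal P}$ is additive over coordinates. Convexity now gives the claim for $E_{\mathcal P}$. Averaging coordinate marginals preserves $S$-symmetry, which gives it for $E^{\rm sw}$. ∎

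**Lemma 15.** *Let $u\ge0$.*

*(a) Suppose that $Q(\Omega)\ge e^{-u}$, and that the restriction of $Q$ to $\Omega$ is at most $e^{D+u}P$ and at most $e^{(q-1)(s-D)+u}\bigotimes_BQ_B$. If $\log n\ge s+4u+5$, then $U(n)\ge ne^{-D-2u}$.*

*(b) Let $\widetilde Q\ll P\otimes P$ be $S$-symmetric. Suppose that the events $\{\log\frac{d\widetilde Q}{d(P\otimes P)}>D_2+u\}$ and $\{\log\frac{d\widetilde Q_1}{dP}(x)>D_1+u\}$ each have $\widetilde Q$-probability at most $1/16$. Then $T(n)\ge\frac12e^{-u}\min\{n^2e^{-D_2},ne^{-D_1}\}$.*

*Proof.* (a) Put $N=ne^{-D-2u}$ and $\nu=N\,Q(\cdot\mid\Omega)$. Then $\nu\le nP$ and $\nu\le Ne^{(q-1)(s-D)+2u}\bigotimes_BQ_B$. Since $\log N\ge s-D+2u+5$ and $e^{5(q-1)}\ge12^q$, the measure $\nu$ is ambiguous.

(b) Remove the two events together with their images under the symmetry group, which has four elements. At least half of the mass remains. Multiplied by $e^{-u}\min\{n^2e^{-D_2},ne^{-D_1}\}$, the remainder is a swap measure. ∎

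### C.2 A fixed coordinate law

*Proof of Theorem 8.* By Lemma 14(b), in a neighborhood of $1/c$ each $E_{\mathcal P}$ is either continuous or identically infinite. The function $E^{\rm sw}$ is either $1$-Lipschitz or identically infinite. The upper bound now follows from Theorem 1(b,c) and Lemma 14(a,c), since $A$ is arbitrary.

For the lower bound, fix $s<1/c$ and a single-letter law $Q$ with $F_{\mathcal P}(Q)\le s$. Let $u=\eta\log n$ with $\eta>0$ small and fixed. By the weak law of large numbers, $Q^{\otimes d}$ satisfies Lemma 15(a) with $dD(Q\|p)$ and $ds$ in place of $D$ and $s$. In the same way, Lemma 15(b) applies to $\widetilde Q^{\otimes d}$ for every $S$-symmetric $\widetilde Q$ of finite divergence. Apply Theorem 1(a), let $\eta\to0$, optimize over $Q$ and $\widetilde Q$, and let $s\uparrow1/c$. ∎

### C.3 Gaussian laws

*Proof of Theorem 3.*

*Gaussian tilts suffice.* Let $F_{\mathcal P}(Q)<\infty$. Then $Q$ has finite second moments. Let $\bar Q$ be the centered Gaussian law with the same second moments. Since $Q\ll P$, the laws $\bar Q$ and $P$ have the same support. Since also $Q\ll\bigotimes_BP_B$, this support is the product of the block supports.

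Hence $\log(d\bar Q/dP)$ and $\log(d\bar Q/d\bigotimes_B\bar Q_B)$ are constants plus quadratic forms, and they have the same means under $Q$ and $\bar Q$. It follows that
$$D(Q\|P)=D(Q\|\bar Q)+D(\bar Q\|P),$$
$$D(Q\|\bar Q)+D_{\mathcal P}(\bar Q)=D_{\mathcal P}(Q)+\sum_BD(Q_B\|\bar Q_B)\le D_{\mathcal P}(Q)+qD(Q\|\bar Q).$$
So $D(\bar Q\|P)\le D(Q\|P)$ and $F_{\mathcal P}(\bar Q)\le F_{\mathcal P}(Q)$.

*The swap tilt.* Fix a cut $S$ with information $I_S=I(X^S;X^{S^c})$, and pass to canonical coordinates, with correlations $r_j$. For two independent tuples, the normalized sum and difference are independent with law $P$. Exchanging the $S$-parts changes the sign of the $S$-part of the difference.

If $I_S=\infty$, some $r_j$ equals $1$, so $P\otimes P$ and its swapped version are mutually singular. Otherwise their geometric mean is $e^{-I_S}\widetilde Q$, where $\widetilde Q$ is the following $S$-symmetric law. The canonical pairs $(\xi_j,\zeta_j)$ of the difference have independent $N(0,1-r_j^2)$ entries, and all other coordinates keep their law. Directly,
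$$\log\frac{d\widetilde Q}{d(P\otimes P)}=I_S-\sum_j\frac{r_j\,\xi_j\zeta_j}{1-r_j^2}.$$
Under $\widetilde Q$ this has mean $I_S$ and variance $\sum_jr_j^2\le2I_S$.

The marginal $Q^*=\widetilde Q_1$ is Gaussian. Relative to $P$, its covariance has eigenvalues $1\pm r_j/2$ on the canonical pairs. So $\log(dQ^*/dP)$ has variance $\sum_jr_j^2/4\le I_S/2$ under $Q^*$.

Put $D^*=D(Q^*\|P)$. Under $\widetilde Q$ the tuple $(x^S,y^{S^c})$ also has law $Q^*$. By data processing,
$$I_S=2D^*+I_{\widetilde Q}(x;y)\ge2D^*+D_{\{S,S^c\}}(Q^*).$$
Thus $F_{\{S,S^c\}}(Q^*)\le I_S-D^*$, while $F_{\{S,S^c\}}(P)=I_S$. Mixing $P$ and $Q^*$ and using convexity gives
$$E(I_S-\theta)\le\theta\qquad\text{for }0\le\theta\le D^*.\tag{9}$$

*Upper bound.* A swap measure is dominated by $t^2P\otimes P$ and by its swapped version, and hence by their geometric mean. So $T(t)\le\min\{t,t^2e^{-I_*}\}$. With Lemma 14(a) this gives $\Phi(t)\le te^{-\mathcal E(\log t)}$. Apply Theorem 1(b,c), noting that $\log^{9K+14}n\le e^u$ for large $n$.

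*Lower bound.* Let $s=\log n-5u$. Suppose first that $\mathcal E(s)=E(s)<\infty$. Choose $\mathcal P$ and a Gaussian $Q$ with $F_{\mathcal P}(Q)\le s$ and $D:=D(Q\|P)\le E(s)+1$.

The positive part of $\log(dQ/dP)$ has $Q$-mean at most $D+1$, and $D\le s$. Markov's inequality gives
$$Q\Big(\log\frac{dQ}{dP}\le D+u\Big)\ge\frac{u-1}{D+u}\ge\tfrac12\log^{-1/4}n .$$
Also $D_{\mathcal P}(Q)\le(q-1)(s-D)$. By (G1) applied to $Q$, the log-likelihood ratio of $Q$ against $\bigotimes_BQ_B$ exceeds $(q-1)(s-D)+u$ with probability $O_K(\log^{-1/2}n)$.

So both ratios obey their bounds on an event of probability at least $e^{-u}$. Lemma 15(a) and Theorem 1(a) give $\mathrm{err}_n\ge ne^{-E(s)-3u}$.

In the remaining case, $I_*>s$, because otherwise $E(s)=0$. Put $\theta=I_*-s=\mathcal E(s)$. If $I_*>(A+2)\log n$, the claimed lower bound is not positive. Otherwise $\theta<E(s)$, and (9), applied to a cut attaining $I_*$, forces $\theta>D^*$. The two variances computed above are $o(u^2)$. Lemma 15(b) therefore gives
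$$T(n)\ge\tfrac12e^{-u}\min\{n^2e^{-I_*},\,ne^{-D^*}\}\ge\tfrac12ne^{-\theta-u},$$
and Theorem 1(a) applies again.

*Removing the shifts.* Suppose that $|R_{\mathcal P}/\log n-1|\ge\epsilon$. By Lemma 14(b), on the interval $|s-\log n|\le\frac\epsilon2\log n$ the function $E_{\mathcal P}$ is either infinite or $O(1/\epsilon)$-Lipschitz. Hence $\mathcal E(\log n+O(u))=\mathcal E(\log n)+O(u)$. When $I_*=O(\log n)$, the terms $n^{-A}$ are negligible for large $A$. ∎

## Appendix D. Proofs of Corollaries 4 and 5 and Example 6

### D.1 Weak correlations

**Lemma 16.** *Let $P$ be Gaussian with $h\to0$, let $D_{\mathcal P}/\log n\to x<\infty$, and let $s/\log n\to1$. Then $\liminf E_{\mathcal P}(s)/\log n\ge\beta_q(x)$. If $x\ne q$, then $E_{\mathcal P}(s)/\log n\to\beta_q(x)$.*

*Proof.* Whiten the blocks, so that $P=N(0,I+\Delta)$ and $\bigotimes_BP_B=N(0,I)$. The matrix $\Delta$ has zero diagonal blocks and operator norm $O(h)$. Expanding the log-determinant gives $D_{\mathcal P}=(1+o(1))\|\Delta\|_F^2/4$.

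*Upper bound.* For $Q=N(0,I+(1-\kappa)\Delta)$, the same expansion gives
$$\frac{D(Q\|P)}{\log n}\to\kappa^2x,\qquad\frac{F_{\mathcal P}(Q)}{\log n}\to\psi(\kappa):=x\Big(\kappa^2+\frac{(1-\kappa)^2}{q-1}\Big).$$
On $[0,1/q]$ the function $\psi$ decreases from $x/(q-1)$ to $x/q$. For $x<q$, let $\kappa_0$ be the least $\kappa\ge0$ with $\psi(\kappa)\le1$. Solving the quadratic gives $\kappa_0^2x=\beta_q(x)$. Every slightly larger $\kappa$ is feasible for large $n$.

*Lower bound.* Fix $\kappa\in(0,1/q)$. Let $P^\kappa$ be the normalized geometric mean of $P$ and $N(0,I)$, with weights $1-\kappa$ and $\kappa$. For every $Q$ with $F_{\mathcal P}(Q)<\infty$,
$$(1-\kappa)D(Q\|P)+\kappa D_{\mathcal P}(Q)+\kappa\sum_BD(Q_B\|P_B)=D(Q\|P^\kappa)+c_\kappa,\tag{10}$$
where
$$c_\kappa=\tfrac12\log\det(I+\kappa\Delta)-\tfrac\kappa2\log\det(I+\Delta)=(\kappa(1-\kappa)x+o(1))\log n .$$

The covariance of $P^\kappa$ is $I+(1-\kappa)\Delta-\kappa(1-\kappa)\Delta^2(I+\kappa\Delta)^{-1}$. Its diagonal blocks are $I+\Theta_B$, with $\|\Theta_B\|_{\rm op}=o(1)$ and $\|\Theta_B\|_F^2=o(\log n)$. Choose $\lambda>0$ with $1+1/\lambda=1/(q\kappa)$. Then
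$$\log\mathbb E_{P^\kappa_B}\Big(\frac{dP^\kappa_B}{dP_B}\Big)^{\lambda}=-\tfrac\lambda2\log\det(I+\Theta_B)-\tfrac12\log\det(I-\lambda\Theta_B)=o(\log n).$$
The Donsker–Varadhan inequality and data processing give, uniformly in $Q$,
$$D(Q_B\|P_B)=D(Q_B\|P_B^\kappa)+\mathbb E_Q\log\frac{dP_B^\kappa}{dP_B}\le\frac{D(Q\|P^\kappa)}{q\kappa}+o(\log n).$$

Insert this in (10), where $D(Q\|P^\kappa)$ then cancels. If $F_{\mathcal P}(Q)\le s$, the number $v=D(Q\|P)/\log n$ is at most $1+o(1)$ and satisfies
$$(1-q\kappa)\,v\ge\kappa\big[(1-\kappa)x-(q-1)\big]-o(1).$$
There is nothing to prove for $x\le q-1$, and three cases remain.

- For $q-1<x<q$ take $\kappa=\kappa_0$. Since $\psi(\kappa_0)=1$, the main term on the right is $(1-q\kappa_0)\kappa_0^2x$. So $v\ge\beta_q(x)-o(1)$.
- For $x=q$ the inequality reads $v\ge\kappa-o(1)$. Let $\kappa\uparrow1/q$.
- For $x>q$ the inequality fails when $\kappa$ is close to $1/q$. So no $Q$ is feasible for large $n$. ∎

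*Proof of Corollary 4.* Apply Lemma 16 in the two bounds of Theorem 3. The error exponent is
$$1-\min\Big\{\min_{\mathcal P}\beta_q(x_{\mathcal P}),\ (x_*-1)_+\Big\}.$$
For $1\le x\le2$ we have $\beta_2(x)=\frac12\big(1-\sqrt{1-(x-1)^2}\big)\le x-1$. So the swap term can be dropped when $x_*<2$.

Summing the cuts that isolate the blocks of $\mathcal P$ counts every separated pair twice. By (G2), this gives $x_{\mathcal P}\ge qx_*/2$. So every $\beta_q(x_{\mathcal P})$ is infinite when $x_*>2$. ∎

### D.2 A common signal

*Proof of Corollary 5.* By (G2), $x_{\mathcal P}$ is $b/2$ times the number of separated pairs. Hence $x_*=(K-1)b/2$, the singleton partition has $x_0=K(K-1)b/4$, and $x_{\mathcal P}\ge qx_0/K$ for every partition. For $b>4/(K-1)$, Corollary 4 applies directly.

Let $b<4/(K-1)$, so that $x_0<K$ and $\beta_K(x_0)<1/K$. We show that the singleton partition minimizes $\beta_q(x_{\mathcal P})$.

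Put $g_q(v)=\sqrt v+\sqrt{(q-1)(1-v)}$. For $x\le q$, the value $\beta_q(x)$ is the least $v\ge0$ with $g_q(v)^2\ge x$. The ratio $g_q/g_K$ is nondecreasing in $v$. At $v=1/K$ we have $g_K^2=K$ and $g_q^2\le q$. So if $v=\beta_q(x_{\mathcal P})\le1/K$, then
$$g_K(v)^2\ge\frac Kq\,g_q(v)^2\ge\frac Kq\,x_{\mathcal P}\ge x_0,$$
which gives $\beta_K(x_0)\le v$.

As before, the swap term is at least $\beta_2(x_*)$. Theorem 3 and Lemma 16 now give the exponent $1-\beta_K(x_0)$, which is the stated formula. Only the lower bound of Lemma 16 is needed for the other partitions, so $x_{\mathcal P}=q$ is allowed.

In the critical window $b=4/K$. Every partition with $q<K$ then has $x_{\mathcal P}\ge q(K-1)/K>q-1$. By (G1), the minimum defining $\jmath$ is attained by the singleton partition with probability tending to one.

For that partition, $L_{\mathcal P}$ has mean $(K-1)J$ and variance $\frac12\|\Delta\|_F^2=(2+o(1))(K-1)\log n$. Since $\|\Delta\|_{\rm op}\to0$, it is asymptotically normal by Lyapunov's theorem. Apply Proposition 2 with $\omega=\log^{1/4}n$. ∎

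### D.3 Two views in logarithmic dimension

By Theorem 3 and Lemma 14(c), it suffices to compute $E$ for one coordinate, over centered Gaussian laws $Q$. If $Q$ has variances $v_1,v_2$ and correlation $y$, then $J(Q)=-\frac12\log(1-y^2)$ and
$$D(Q\|p)=\frac{v_1+v_2-2ry\sqrt{v_1v_2}}{2w^2}-1-\frac12\log\frac{v_1v_2(1-y^2)}{w^2}.$$
For fixed $y$ this is least at $v_1=v_2=w^2/(1-ry)$, where it equals $\delta(y)$.

The function $\delta$ decreases on $(-1,r]$. The function $\delta(y)-\frac12\log(1-y^2)$ decreases up to $y_0=r/(1+w)$ and increases afterwards. It equals $R$ at $y_0$ and $I$ at $r$. So $E(s)=\infty$ for $s<R$. For $R<s<I$, the value $E(s)$ is $\delta$ evaluated at the right end of the feasible interval of $y$. This gives the exponents in Example 6.

Finally, $1-ry_0=w$ and $1-y_0^2=2w/(1+w)$, so $\delta(y_0)=R/2$. The curve jumps at $c=1/R$ exactly when $2-I/R<1/2$, that is, when $(1+w)^3<8w$. Since
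$$(1+w)^3-8w=(w-1)(w^2+4w-1),$$
this means $w>\sqrt5-2$, or equivalently $r^2<4\sqrt5-8$. ∎
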